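# Exact Sample Complexity of Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample average approximation of a smooth stochastic program reaches accuracy $\epsilon$ with confidence $1-\delta$ after asymptotically $c(\delta)/\epsilon$ samples. For a quadratic cost with normal noise this formula is exact. We ask which other programs have this property and, more generally, when the sample complexity is a function of $\delta$ times a function of $\epsilon$. We give the complete answer for costs that depend linearly on one uncertain parameter of finite variance, assuming neither smoothness nor convexity. The noise must be normal or inverse Gaussian, and we list the admissible regret functions. For skewed noise we also determine how many moments must match an inverse Gaussian for the formula to reach a given order of accuracy. With several parameters and a chi-square limit, exact noise without skew is normal, while skewed noise admits a $p^2$-parameter family of exact programs in dimension $p$.

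## 1 Introduction

We study stochastic programs in which the uncertain parameter $\omega\in\mathbb R^p$ enters the cost linearly:

$$\min_{x\in K} f(x),\qquad f(x):=\mathbb E F(x,\omega),\qquad F(x,\omega):=g(x)-\omega\cdot h(x). \tag{1}$$

The set $K$ and the functions $g,h$ are arbitrary. The parameter has mean $\mu$ and finite nonsingular covariance $\Sigma$. Fix a convex set $\mathcal I$ with $\Pr[\omega\in\mathcal I]=1$, taking the smallest one when $p=1$. Suppose that $F(\cdot,m)$ has a minimizer $x(m)$ for each $m\in\mathcal I$, chosen measurably.

If $\bar\omega_n$ is the mean of $n$ independent samples, then $x_n:=x(\bar\omega_n)$ solves the sample average problem. Writing $z^*:=\min f$, the sample complexity is

$$N(\epsilon,\delta):=\min\{n:\Pr[f(x_n)-z^*\ge\epsilon]\le\delta\}.$$

For smooth programs with a locally quadratic interior optimum, Armbruster (2007) derives $N(\epsilon,\delta)\sim\bar G^{-1}(\delta)/\epsilon$, where $\bar G$ is the tail of a weighted chi-square law. He observes that for $F(x,\omega)=x^2-2x\omega$ with normal $\omega$, the formula is exact up to rounding. We ask for which programs this happens. More generally, we ask when

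$$N(\epsilon,\delta)=\left\lceil\frac{c(\delta)}{w(\epsilon)}\right\rceil\quad\text{for all }\epsilon>0,\ \delta\in(0,1). \tag{2}$$

Throughout, $w$ is an increasing bijection of $[0,\infty)$.

**Lemma 1.** *Let $c:(0,1)\to(0,\infty)$ be a decreasing bijection. Then (2) holds if and only if $\Pr[n\,w(f(x_n)-z^*)\ge t]=c^{-1}(t)$ for all $n$ and all $t>0$.*

*Proof.* Equation (2) says that $\min_{k\le n}\Pr[f(x_k)-z^*\ge\epsilon]=c^{-1}(nw(\epsilon))$ for all $n,\epsilon$. The right side is strictly decreasing in $n$. So this is equivalent to the same identity with the minimum replaced by its $n$th term. □

We therefore call a program *separable* with scale $w$ if the law of $n\,w(f(x_n)-z^*)$ does not depend on $n$ and is not concentrated at zero. We call it *exact* if $w$ is linear. Both properties involve the cost only through the *regret function*

$$R(m):=f(x(m))-z^*,$$

which is the loss from optimizing for $m$ when the mean is $\mu$.

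**Lemma 2.** *(i) $R$ is nondecreasing along each ray from $\mu$. (ii) If $\mathcal I$ is open, every smooth function on $\mathcal I$ with $R(\mu)=0$, $R'(\mu)=0$ and $R''\succ0$ is the regret function of a program.*

*Proof.* Let $0\le s<s'$. Let $D_f$ and $D_h$ be the increments of $f$ and $v\cdot h$ from $x(\mu+sv)$ to $x(\mu+s'v)$. Optimality of the two points gives $sD_h\le D_f\le s'D_h$. Hence $D_h\ge0$, and then $D_f\ge0$.

For (ii) we use the loss of Savage (1971). Put $\psi(x):=\int_0^1R(\mu+s(x-\mu))s^{-2}\,ds$. Then $\psi''\succ0$, and integration by parts gives $\psi'(x)\cdot(x-\mu)-\psi(x)=R(x)$. On $K=\mathcal I$, the cost $F(x,\omega):=-\psi(x)-\psi'(x)\cdot(\omega-x)$ has $x(m)=m$ and $f=R$. □

We work in standard units:

$$Y:=\Sigma^{-1/2}(\omega-\mu),\qquad V(y):=w(R(\mu+\Sigma^{1/2}y)),\qquad \mathcal J:=\Sigma^{-1/2}(\mathcal I-\mu).$$

The quantity of interest is then $nV(\bar Y_n)$.

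**Motivating Example** For $\beta\in\mathbb R$, let $\mathcal P_\beta$ be the law with density

$$\frac{\varphi(r_\beta(y))}{(1+\beta y)^{3/2}}\quad\text{on }\{1+\beta y>0\},\qquad r_\beta(y):=\frac{y}{\sqrt{1+\beta y}}.$$

Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. Thus $\mathcal P_0$ is normal. For $\beta\ne0$, the variable $1+\beta Y$ is inverse Gaussian with mean $1$ and variance $\beta^2$. The first four cumulants of $\mathcal P_\beta$ are $0,1,3\beta,15\beta^2$. It has exponential moments, so it is determined by its moments. The following fact is due to Tweedie (1957) and Shuster (1968).

**Lemma 3.** *If $Y\sim\mathcal P_\beta$, then $r_\beta(\bar Y_n)$ has density*

$$\sqrt n\,\varphi(\sqrt n\,r)\left(1-\frac{\beta r}{\sqrt{4+\beta^2r^2}}\right). \tag{3}$$

*In particular, $n\,r_\beta(\bar Y_n)^2\sim\chi_1^2$.*

*Proof.* A mean of i.i.d. inverse Gaussian variables is inverse Gaussian. So $\bar Y_n$ has density $\sqrt n\,\varphi(\sqrt n\,r_\beta(y))t^{-3/2}$, where $t:=1+\beta y$. Now $r_\beta'=(1+t)t^{-3/2}/2$ and $\beta r_\beta=t^{1/2}-t^{-1/2}$, which gives (3). The odd part of (3) does not affect the law of the square. □

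Take $K=(0,\infty)$ and

$$F(x,\omega)=x+\frac\omega x+(1-\omega)\log x,$$

with $\omega$ inverse Gaussian of mean $1$ and variance $\sigma^2$. Since $F'(x,\omega)=(x+1)(x-\omega)/x^2$, we have $x_n=\bar\omega_n$ and $R(m)=(m-1)^2/m$. By lemma 3,

$$N(\epsilon,\delta)=\left\lceil\frac{\sigma^2(\Phi^{-1}(\delta/2))^2}{\epsilon}\right\rceil.$$

This is identical to the complexity of the normal quadratic example, although the noise can be arbitrarily skewed. We will show that for $p=1$ there is essentially no third example.

Earlier characterizations fix more in advance. Geisser (1973) characterizes the normal law by chi-square laws of squares, which corresponds to prescribing a quadratic cost. Daniels (1980) and Blæsild and Jensen (1985) show that only the normal, inverse Gaussian and gamma laws have an exact renormalized saddlepoint approximation. Their hypothesis concerns the density of $\bar Y_n$ at every point. Similarly, an exact chi-square likelihood ratio throughout an exponential family forces the Bartlett correction (McCullagh and Cox, 1986) to vanish at every parameter, which is a differential equation.

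In our problem the cost is unknown, there is a single noise law, and only the sum of its two tail probabilities is observed. The Bartlett correction then yields just one relation between two cumulants. Work on rates of convergence, such as Götze and Zaitsev (2014) and the results surveyed by Puchkin and Ulyanov (2021), bounds the error of the chi-square approximation from above. We need to know when it vanishes.

**Paper Overview** Section 2 shows that each order of accuracy of the asymptotic formula constrains further moments of the noise. Section 3 classifies the separable programs with one parameter and then treats several parameters. Section 4 applies the classification to an inventory model, and section 5 lists what remains open. The longer proofs are in the appendix.

## 2 Asymptotics

In this section we assume that $Y$ has moments of all orders, that $V$ is $C^\infty$ near zero, and that

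$$V(y)=\|y\|^2+O(\|y\|^3). \tag{4}$$

For $p=1$ and linear $w$, this is the locally quadratic case, suitably normalized. For $p>1$ it also requires equal weights in the limit law. The error of the asymptotic formula is

$$\Delta_n:=\sup_{t>0}\left|\Pr[nV(\bar Y_n)\ge t]-\Pr[\chi_p^2\ge t]\right|.$$

The expansion of this error involves every derivative of the unknown $V$. However, its two leading terms as $t\to0$ involve only the first four derivatives, at all orders in $n$. This gives two sequences of constraints on the noise alone.

Let $\Lambda_k(\theta)$ be the $k$th cumulant of $\theta\cdot Y$ divided by $k!$. Define the formal power series in $\eta$

$$\mathcal E(\theta):=\exp\sum_{k\ge3}\eta^{k-2}\Lambda_k(\theta).$$

Let $\zeta$ be a standard normal vector. We write $\langle P\rangle:=\mathbb E P(i\zeta)$, applied to a series term by term. Put $\tau:=\mathbb E[\|Y\|^2Y]$.

**Lemma 4.** *Suppose $\liminf n^j\Delta_n=0$ for an integer $j\ge1$. Then there is a constant $c_0$ such that, modulo $\eta^{2j+1}$,*

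$$\langle\mathcal E\rangle=1, \tag{5}$$

$$\langle\theta\cdot\nabla\mathcal E\rangle+\eta\langle(\tau\cdot\theta)\mathcal E\rangle=c_0\eta^2. \tag{6}$$

**Theorem 5.** *Suppose $\liminf n^j\Delta_n=0$ for an integer $j\ge1$.*

*(a) If $p=1$ and $\beta:=\mathbb EY^3/3\ne0$, then the first $2j+2$ moments of $Y$ are those of $\mathcal P_\beta$.*

*(b) If $p\ge1$ and all third moments of $Y$ vanish, then its moments of order at most $j+2$ are those of $\zeta$.*

*Proof.* (a) By lemma 3, the series $\mathcal E^\beta$ of $\mathcal P_\beta$ also satisfies (5) and (6), with the same $\tau=3\beta$. Let $d_k\theta^k$ be the difference between the terms $\Lambda_k$ of the two laws. Suppose the first $k$ with $d_k\ne0$ satisfies $k\le2j+2$. Then $k\ge4$, and

$$\mathcal E-\mathcal E^\beta=\eta^{k-2}d_k\theta^k+\eta^{k-1}\left(d_{k+1}\theta^{k+1}+\frac\beta2d_k\theta^{k+3}\right)+O(\eta^k).$$

If $k$ is even, then $\langle\theta^k\rangle\ne0$, and the coefficient of $\eta^{k-2}$ contradicts (5).

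If $k$ is odd, then $2<k-1\le2j$ and $\langle\theta^{k+3}\rangle=-(k+2)\langle\theta^{k+1}\rangle\neq0$. The coefficients of $\eta^{k-1}$ in (5) and (6) give

$$d_{k+1}-\frac\beta2(k+2)d_k=0,\qquad (k+1)d_{k+1}-\frac\beta2(k+2)(k+3)d_k+3\beta d_k=0.$$

Eliminating $d_{k+1}$ leaves $(1-k)\beta d_k=0$, again a contradiction.

(b) Here $\Lambda_3=0$ and $\tau=0$. Suppose the first $k\ge4$ with $\Lambda_k\ne0$ satisfies $k\le j+2$. The coefficient of $\eta^{2k-4}$ in $\mathcal E$ is $\Lambda_{2k-2}+\Lambda_k^2/2$. Since $2<2k-4\le2j$, equations (5) and (6) give

$$\langle\Lambda_{2k-2}\rangle+\tfrac12\langle\Lambda_k^2\rangle=0,\qquad (2k-2)\langle\Lambda_{2k-2}\rangle+k\langle\Lambda_k^2\rangle=0.$$

Hence $0=\langle\Lambda_k^2\rangle=(-1)^k\,\mathbb E\Lambda_k(\zeta)^2$, which is impossible. □

Part (a) is sharp. Suppose that the first $2j+2$ moments match, that $Y$ has a density, and that $V=r_\beta^2$ near zero. By the Edgeworth expansion (Feller, 1971, section XVI.4), the distribution functions of the sample means under the two laws differ by $o(n^{-j})$ uniformly. For $s$ at most some $s_0>0$, the set $\{V<s\}$ is the interval $\{r_\beta^2<s\}$. At $s_0$, and hence beyond it, both tail probabilities are $o(n^{-j})$. Therefore $\Delta_n=o(n^{-j})$.

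**Corollary 6.** *Let $p=1$. Unless $Y\sim\mathcal P_\beta$ for some $\beta$, there are $j$ and $c>0$ such that $\Delta_n\ge cn^{-j}$ for all large $n$.*

*Proof.* If no such bound holds, theorem 5 applies for every $j$. Then $Y$ has all the moments of some $\mathcal P_\beta$. □

## 3 Exact Programs

We now drop the smoothness and higher moment assumptions of section 2. Our main result is the following.

**Theorem 7.** *Let $p=1$. The program (1) is separable with scale $w$ if and only if one of the following holds.*

*(i) $Y$ is normal and $V(y)=c_+\max(y,0)^2+c_-\min(y,0)^2$, where $c_\pm\ge0$ are not both zero.*

*(ii) $Y\sim\mathcal P_\beta$ for some $\beta\ne0$, and $V(y)=cy^2/(1+\beta y)$ with $c>0$.*

Taking $w(\epsilon)=\epsilon$ lists all exact programs. Case (i) includes the boundary optimum obtained by restricting the quadratic example to $x\ge0$. The proof uses only large $n$, so a program that is separable from some sample size onward is separable from the first sample.

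Exponential moments come for free, by the following standard observation.

**Lemma 8.** *Let $Y$ be real with mean zero. If $\Pr[\bar Y_n>b]$ decays exponentially in $n$ for some $b\in[0,\infty)$, then $\mathbb Ee^{\theta Y}<\infty$ for small $\theta>0$.*

*Proof.* For large $n$, the law of large numbers gives

$$\Pr[\bar Y_n>b]\ge\Pr[Y_1>n(b+1)]\Pr[Y_2+\dots+Y_n\ge-n]\ge\tfrac12\Pr[Y>n(b+1)].\qquad\square$$

With several parameters, the normal quadratic example is still unique if the noise has no skew and the weights are equal.

**Theorem 9.** *Let $p\ge1$. Suppose that $V$ is $C^\infty$ near zero, that all third moments of $Y$ vanish, and that $nV(\bar Y_n)\sim\chi_p^2$ for every $n$. Then $Y$ is normal and $V(y)=\|y\|^2$ almost everywhere.*

*Proof.* By the central limit theorem, $\zeta^\top V''(0)\zeta/2\sim\chi_p^2$. Comparing means and variances, the eigenvalues of $V''(0)/2$ satisfy $\sum\lambda_i=\sum\lambda_i^2=p$. So they all equal $1$, and (4) holds.

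By lemma 2(i), the set $\{V<s\}$ is bounded for small $s$. Thus lemma 8 applies to each coordinate of $\pm Y$. Theorem 5(b), used for every $j$, now shows that $Y$ is normal.

Fix $s>0$. The integrals of $e^{-n\|y\|^2/2}$ over $\{V<s\}$ and over $\{\|y\|^2<s\}$ agree for every $n$. Restrict the normal law to each set and map it to $[0,1]$ by $y\mapsto e^{-\|y\|^2/2}$. The two images have the same moments, so they coincide. Hence $\{V<s\}$ has no mass outside the ball and full mass inside it. □

Equal weights are needed. Let $\omega$ be standard normal in $\mathbb R^2$, and let $Q(y):=y_1^2+2y_2^2$. Let $U(t)$ be the rotation through an angle $\vartheta(t)$, where $\vartheta$ is smooth and supported in $(1,2)$. If $\vartheta$ is small in $C^2$, then $R(y):=Q(U(\|y\|)y)$ is a regret function by lemma 2(ii). The map $y\mapsto U(\|y\|)y$ preserves the law of $\bar\omega_n$, so every such $\vartheta$ gives an exact program.

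Allowing skew produces many more noise laws than products of inverse Gaussians.

**Theorem 10.** *Let $\alpha\in(0,\infty)^p$, and let $B$ be a nonnegative $p\times p$ matrix with zero diagonal and spectral radius less than $1$. For $t\in(0,\infty)^p$, put $\ell:=\alpha+Bt$ and*

$$R(t):=\sum_{i=1}^p\frac{(\ell_i-t_i)^2}{t_i},\qquad \pi_\alpha(t):=\frac{\det(\operatorname{diag}(\ell_i/t_i)-B)}{\prod_i\sqrt{2\pi t_i}}\,e^{-R(t)/2}.$$

*Then $\pi_\alpha$ is a probability density with mean $(\mathrm{Id}-B)^{-1}\alpha$. If $\omega$ has this density, then $R$ is the regret function of a program, and $nR(\bar\omega_n)\sim\chi_p^2$ for every $n$.*

For triangular $B$, the density is a product of conditional inverse Gaussian densities, in the manner of Barndorff-Nielsen and Blæsild (1988). For general $B$, it is a Brownian instance of the multivariate first passage formula of Chaumont and Marolleau (2020). To our knowledge, the chi-square property has not been noted when the graph of $B$ has cycles. Our proof is analytic and uses neither result.

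## 4 Inventory Example

In the economic order quantity model (Harris, 1913), a firm with demand $\omega>0$ per period chooses an order size $x>0$. It pays $c_o$ per order and $c_h$ per unit held, so

$$F(x,\omega)=\frac{c_hx}{2}+\frac{c_o\omega}{x}.$$

Here $x(m)=\sqrt{2c_om/c_h}$ and $z^*=\sqrt{2c_oc_h\mu}$. The cost of planning for demand $m$ is

$$\frac{f(x(m))}{z^*}=\frac12\left(\sqrt{\frac m\mu}+\sqrt{\frac\mu m}\right).$$

Let $v$ be the coefficient of variation of demand, and let $\rho:=\epsilon/z^*$ be the relative accuracy. With $w(\epsilon):=4\rho(2+\rho)/v^2$, we find $V(y)=y^2/(1+vy)$. Inverse Gaussian demand has $Y\sim\mathcal P_v$, and therefore

$$N(\epsilon,\delta)=\left\lceil\frac{v^2(\Phi^{-1}(\delta/2))^2}{4\rho(2+\rho)}\right\rceil. \tag{7}$$

For example, when $v=1$ it takes exactly 34 observations to be within 1% of the optimal cost with 90% confidence.

No other demand law of finite variance gives a product formula for this model. Positivity excludes case (i) of theorem 7. In case (ii), two distinct points have equal regret exactly when $y+y'+\beta yy'=0$, and this forces $\beta=v$.

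Theorem 5 measures the failure for other laws. Gamma demand has standardized cumulants $\kappa_3=2v$ and $\kappa_4=6v^2$, whereas $\mathcal P_\beta$ requires $3\kappa_4=5\kappa_3^2$. Hence its error $\Delta_n$ is at least of order $1/n$, for this cost and for every other smooth, locally quadratic one.

## 5 Conclusion

With one uncertain parameter of finite variance entering linearly, the sample complexity is a product of a function of $\epsilon$ and a function of $\delta$ in just two cases, the normal and the inverse Gaussian. For any other noise with moments of all orders, no smooth, locally quadratic cost makes the asymptotic formula accurate beyond a finite order.

Finite variance cannot be dropped from theorem 7. If $\omega$ is stable with index $\gamma\in(1,2)$, the quadratic example is separable with $w(\epsilon)=\epsilon^{\gamma/(2\gamma-2)}$. We do not know whether stable laws are the only further examples.

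For $p\ge2$ our classification is incomplete. We have not determined all skewed exact laws, nor whether symmetric non-normal noise can be exact when the weights are unequal. Costs that depend nonlinearly on the noise also remain to be studied.

## Appendix: Proofs of Lemma 4 and Theorems 7 and 10

*Proof of lemma 4.* Put $\eta=n^{-1/2}$ and $Z_n:=\sqrt n\,\bar Y_n$, and fix $s>0$. Let $V_k$ be the term of degree $k$ in the Taylor series of $V$, and define

$$\mathcal D(s,z):=\exp\Big(-\frac s2\sum_{k\ge3}\eta^{k-2}V_k(z)\Big).$$

Write $\mathcal D_l$ and $\mathcal E_l$ for the coefficients of $\eta^l$. For every $L$ there is a $C$ such that, for large $n$, all $\xi$, and all $z\in\sqrt n\,\mathcal J$,

$$\Big|\mathbb Ee^{i\xi\cdot Z_n}-e^{-\|\xi\|^2/2}\sum_{l<L}\eta^l\mathcal E_l(i\xi)\Big|\le C\eta^L(1+\|\xi\|)^C, \tag{8}$$

$$\Big|e^{-snV(\eta z)/2}-e^{-s\|z\|^2/2}\sum_{l<L}\eta^l\mathcal D_l(s,z)\Big|\le C\eta^L(1+\|z\|)^C. \tag{9}$$

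When the argument has norm at most $\eta^{-1/3}$, these follow from Taylor's theorem. Otherwise they hold because the left sides are polynomially bounded and $\eta^{-L}$ is at most the $3L$th power of the norm.

All moments of $Z_n$ are bounded in $n$, so we may take expectations in (9). Each $e^{-s\|z\|^2/2}\mathcal D_l$ is a Schwartz function, so its expectation can be expanded by Fourier inversion and (8). Thus $\mathbb Ee^{-snV(\bar Y_n)/2}$ has the asymptotic series

$$\int e^{-s\|z\|^2/2}\mathcal D(s,z)q(z)\,dz,\qquad q(z):=\mathcal E(-\nabla)\varphi(z)=(2\pi)^{-p/2}\langle e^{-\theta\cdot z}\mathcal E\rangle,$$

where $\varphi$ is now the $p$-dimensional normal density. The same expectation is within $\Delta_n$ of $(1+s)^{-p/2}$, by integration by parts. Since $\Delta_n=o(\eta^{2j})$ along a subsequence,

$$\int e^{-s\|z\|^2/2}\mathcal D(s,z)q(z)\,dz=(1+s)^{-p/2}\pmod{\eta^{2j+1}}\qquad\text{for all }s>0. \tag{10}$$

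We first identify $V_3$. If $P$ is homogeneous of degree $l$, then $P(-\nabla)\varphi/\varphi$ equals $P$ plus terms of lower degree, and

$$\int e^{-s\|z\|^2/2}P\varphi\,dz=(1+s)^{-(p+l)/2}\,\mathbb EP(\zeta).$$

So the coefficient of $\eta^2$ on the left of (10) is $(1+s)^{-p/2}$ times a rational function of $s$. This function has a pole of order at most three at $s=-1$, where the coefficient of $(1+s)^{-3}$ is

$$\mathbb E\left[\tfrac12\Lambda_3^2+\tfrac12\Lambda_3V_3+\tfrac18V_3^2\right](\zeta)=\tfrac12\,\mathbb E\left(\Lambda_3(\zeta)+\tfrac12V_3(\zeta)\right)^2.$$

The rational function vanishes identically, so $V_3=-2\Lambda_3$. Gaussian integration by parts then gives $\mathbb E[V_3(\zeta)\zeta]=-2\,\mathbb E\nabla\Lambda_3(\zeta)=-\tau$.

Now substitute $s=u^{-2}$ in (10) and rescale $z$ by $u$:

$$(2\pi)^{p/2}\,\mathbb E\Big[\exp\Big(-\frac12\sum_{k\ge3}(\eta u)^{k-2}V_k(\zeta)\Big)q(u\zeta)\Big]=(1+u^2)^{-p/2}\pmod{\eta^{2j+1}}.$$

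Each coefficient in $\eta$ is smooth in $u$ at zero. Letting $u\to0$ gives (5). With $c_1:=\mathbb E[V_3(\zeta)^2/8-V_4(\zeta)/2]$, the coefficient of $u^2$ gives

$$(2\pi)^{p/2}\left[\tfrac12\operatorname{tr}q''(0)+\tfrac\eta2\,\tau\cdot q'(0)+c_1\eta^2q(0)\right]=-\frac p2.$$

By the definition of $q$ and Gaussian integration by parts,

$$(2\pi)^{p/2}q'(0)=-\langle\theta\mathcal E\rangle,\qquad (2\pi)^{p/2}\operatorname{tr}q''(0)=-p\langle\mathcal E\rangle-\langle\theta\cdot\nabla\mathcal E\rangle.$$

Substituting these and using (5) proves (6) with $c_0=2c_1$. □

For theorem 7 we need the following result of Bahadur and Rao (1960). Let $\Lambda(\theta):=\log\mathbb Ee^{\theta Y}$.

**Theorem 11.** *Let $Y$ be real and nonlattice with mean zero, and let $\Lambda$ be finite on $[0,\theta_0)$. For $0<\theta<\theta_0$, put $y:=\Lambda'(\theta)$, $I(y):=\theta y-\Lambda(\theta)$ and $J(y):=\theta^2\Lambda''(\theta)$. Then*

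$$\Pr[\bar Y_n\ge y]\sim\frac{e^{-nI(y)}}{\sqrt{2\pi nJ(y)}}\qquad(n\to\infty).$$

The same holds for $\Pr[\bar Y_n>y]$, because the atoms of a nonlattice sum under the tilted law are $o(n^{-1/2})$ (Feller, 1971, section XVI.4). Applying the theorem to $-Y$ treats the lower tail. Since our $Y$ has variance one, $2I(y)\sim J(y)\sim y^2$ as $y\to0$ from any side on which $\Lambda$ is finite.

*Proof of theorem 7.* Sufficiency follows from scaling in case (i) and from lemma 3 in case (ii).

For necessity, let $\bar G(t):=\Pr[nV(\bar Y_n)\ge t]$. For $s>0$ define

$$b(s):=\inf\{y>0:y\in\mathcal J,\ V(y)\ge s\},\qquad a(s):=\inf\{y>0:-y\in\mathcal J,\ V(-y)\ge s\},$$

with $\inf\emptyset=\infty$. Both functions are nondecreasing. By lemma 2(i),

$$\Pr[\bar Y_n>b(s)]+\Pr[\bar Y_n<-a(s)]\le\bar G(ns)\le\Pr[\bar Y_n\ge b(s)]+\Pr[\bar Y_n\le-a(s)]. \tag{11}$$

*Step 1: the common law.* Let $(A_-,A_+)\in[0,\infty]^2$ be the limit of $(a(s),b(s))/\sqrt s$ along some sequence $s\to0$. Take $n=\lfloor t/s\rfloor$ in (11). The central limit theorem and the left continuity of $\bar G$ give

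$$\bar G(t)=\Phi(-A_-\sqrt t)+\Phi(-A_+\sqrt t)\qquad(t>0).$$

Both $A_\pm$ are positive, because $\bar G(t)\to0$ as $t\to\infty$. They are not both infinite, because the law is not concentrated at zero.

The decay rate of $\bar G$ determines the smaller of the two, and subtraction determines the other. So the unordered pair does not depend on the sequence. After multiplying $V$ by a constant, this pair is $\{1,A\}$ with $1\le A\le\infty$, and

$$\frac{\min(a(s),b(s))}{\sqrt s}\to1,\qquad\frac{\max(a(s),b(s))}{\sqrt s}\to A\qquad(s\to0). \tag{12}$$

The common law is not discrete, so $Y$ is nonlattice. Also $\bar G(ns)$ decays exponentially in $n$. By lemma 8, $\Lambda$ is finite to the right of zero if some $b(s)$ is finite, and to the left of zero if some $a(s)$ is finite.

*Step 2: the case $A=1$.* Now $\Lambda$ is finite near zero. For small $s$, theorem 11 applies at both $b=b(s)$ and $-a=-a(s)$. Since $\bar G(ns)\sim2e^{-ns/2}/\sqrt{2\pi ns}$, inequality (11) gives

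$$\sqrt{\frac s{J(b)}}\,e^{-n(I(b)-s/2)}+\sqrt{\frac s{J(-a)}}\,e^{-n(I(-a)-s/2)}\to2\qquad(n\to\infty).$$

By (12), both square roots lie in $(0,2)$ when $s$ is small. Neither term can diverge, and neither can supply the limit alone. Hence $I(b)=I(-a)=s/2$.

It follows that $V=2I$ near zero. Thus $V$ is analytic there and satisfies (4), and $\Delta_n=0$. By corollary 6, $Y\sim\mathcal P_\beta$ for some $\beta$.

Now let $s>0$ be arbitrary. Put $r_+:=r_\beta(b(s))$ and $r_-:=-r_\beta(-a(s))$, with the value $\infty$ if the endpoint is infinite. By (3), the two tails in (11) are asymptotic to $\gamma_\pm\Phi(-\sqrt n\,r_\pm)$ with $0<\gamma_\pm<2$, or are zero if $r_\pm=\infty$. Their sum is $2\Phi(-\sqrt{ns})$, so the same argument gives $r_\pm=\sqrt s$. Hence $V=r_\beta^2$ on all of $\mathcal J$. This is case (ii) if $\beta\ne0$, and case (i) if $\beta=0$.

*Step 3: the case $A>1$.* Fix $A'\in(1,A)$. Reflecting $Y$ if necessary, we may assume that $b(s)<a(s)$ for uncountably many $s$ in every neighborhood of zero. For small $s$ of this kind, $a(s)\ge A'\sqrt s$ by (12).

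If $a(s)=\infty$, the lower tail in (11) is zero. Otherwise Chernoff's inequality bounds it by $e^{-nI(-A'\sqrt s)}$, and $I(-A'\sqrt s)>s/2$ for small $s$. Either way it is negligible beside $\bar G(ns)\sim e^{-ns/2}/\sqrt{2\pi ns}$. Theorem 11 therefore gives $2I(b(s))=J(b(s))=s$.

Consequently

$$2(\theta\Lambda'(\theta)-\Lambda(\theta))=\theta^2\Lambda''(\theta)$$

for uncountably many $\theta\in(0,\theta_0)$. By analyticity this holds on the whole interval. The solutions are the linear combinations of $\theta$ and $\theta^2$, so $\Lambda(\theta)=\theta^2/2$ there, and $Y$ is normal.

For every $s$ and $n$, inequality (11) now reads

$$\Phi(-\sqrt n\,a(s))+\Phi(-\sqrt n\,b(s))=\Phi(-\sqrt{ns})+\Phi(-A\sqrt{ns}).$$

Hence $\{a(s),b(s)\}=\{\sqrt s,A\sqrt s\}$. Since $a$ and $b$ are nondecreasing, they cannot exchange roles between $s$ and any $s'\in(s,A^2s)$. So they never exchange roles, and $V$ is as in case (i). □

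*Proof of theorem 10.* Let $M(t):=\operatorname{diag}(\ell_i/t_i)-B$. Its off-diagonal entries are nonpositive and $M(t)t=\alpha>0$. So $M(t)\operatorname{diag}(t_i)$ is strictly diagonally dominant with positive diagonal, and $\det M(t)>0$.

For $u\in\mathbb R^p$ near zero, put

$$y_i:=\ell_i-(1+u_i)t_i,\qquad S:=\sum_i\frac{y_i^2}{t_i},\qquad \Gamma:=\prod_i\frac{e^{-y_i^2/(2t_i)}}{\sqrt{2\pi t_i}},\qquad \pi_{\alpha,u}:=\Gamma\det M.$$

Then $\pi_{\alpha,0}=\pi_\alpha$. For every real $\lambda>0$,

$$\lambda^p\pi_{\lambda\alpha,u}(\lambda t)=\lambda^{p/2}e^{-(\lambda-1)S(t)/2}\pi_{\alpha,u}(t). \tag{13}$$

We first show that $H(\alpha):=\int\pi_{\alpha,u}(t)\,dt$ equals one.

*Step 1: differential equations for $H$.* Write $\partial_i:=\partial/\partial\alpha_i$. This acts only on the $i$th factor of $\Gamma$, and $(1+u_i-\partial_i)\Gamma=(\ell_i/t_i)\Gamma$. A determinant is affine in each diagonal entry, so

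$$\pi_{\alpha,u}=\det(\operatorname{diag}(1+u_i-\partial_i)-B)\,\Gamma.$$

By the heat equation and the chain rule,

$$\frac{\partial\Gamma}{\partial t_j}=\Big(\tfrac12\partial_j^2-(1+u_j)\partial_j+\sum_iB_{ij}\partial_i\Big)\Gamma. \tag{14}$$

Operators with constant coefficients commute, so $\pi_{\alpha,u}$ also satisfies (14).

Fix $\alpha^0\in(0,\infty)^p$ and restrict to $\alpha\ge\alpha^0$. When $t_i\le\alpha_i^0/4$ we have $y_i\ge\alpha_i^0/2$. Hence each $\alpha$-derivative of $\pi_{\alpha,u}$ is bounded by a constant times $e^{-S/4}$, and tends to zero as any $t_i\to0$.

The matrix $\operatorname{diag}(1+u_i)-B$ is invertible. So there are constants $c,C>0$ with $S\ge\|y\|^2/\|t\|\ge c\|t\|$ whenever $\|t\|\ge C\|\alpha\|$. Thus $H$ is smooth, its derivatives grow at most polynomially, and we may integrate (14) over $t$ with no boundary terms. Writing $H_j:=\partial_jH$, we obtain

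$$\tfrac12\partial_jH_j=(1+u_j)H_j-\sum_iB_{ij}H_i.$$

*Step 2: $H=1$.* Let $e_j$ be the $j$th coordinate vector. Integrating the last equation in that direction and using polynomial growth,

$$H_j(\alpha)=2\int_0^\infty e^{-2(1+u_j)v}\sum_iB_{ij}H_i(\alpha+ve_j)\,dv.$$

For small $\gamma>0$, let $L_j:=\sup_{\alpha\ge\alpha^0}e^{-2\gamma\sum_i\alpha_i}|H_j(\alpha)|$, which is finite. Then $(1+u_j-\gamma)L_j\le\sum_iB_{ij}L_i$. For small $u$ and $\gamma$, every $1+u_j-\gamma$ exceeds the spectral radius of $B$, so iterating gives $L=0$. Since $\alpha^0$ was arbitrary, $H$ is constant.

To find the constant, integrate (13) and let $\lambda\to\infty$. The convex function $S$ vanishes only at $t^*:=(\operatorname{diag}(1+u_i)-B)^{-1}\alpha$, which has positive coordinates. At that point $\det M(t^*)=|\det(\partial y/\partial t)|$. Laplace's method in the variable $y$ therefore gives $H=1$.

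*Step 3: sample means.* Put $\theta_j(u):=(B^\top u)_j-u_j-u_j^2/2$. Expanding the squares gives $\pi_{\alpha,u}(t)=\pi_\alpha(t)e^{u\cdot\alpha+\theta(u)\cdot t}$. By step 2,

$$\int e^{\theta(u)\cdot t}\pi_\alpha(t)\,dt=e^{-u\cdot\alpha}.$$

The map $u\mapsto\theta(u)$ is a local diffeomorphism at zero. So the moment generating function of $\pi_\alpha$ is finite near zero, and its logarithm is linear in $\alpha$. Differentiation gives $\mu=(\mathrm{Id}-B)^{-1}\alpha$, and a sum of $n$ samples has density $\pi_{n\alpha}$.

Hence $\bar\omega_n$ has the density (13) with $u=0$ and $\lambda=n$. For $s>0$, compare this with (13) at $\lambda=n(1+s)$, which also integrates to one. We obtain

$$\mathbb Ee^{-snR(\bar\omega_n)/2}=(1+s)^{-p/2},$$

so $nR(\bar\omega_n)\sim\chi_p^2$.

Finally, $R$ and $R'$ vanish at $\mu$, and $v^\top R''(t)v=2\sum_i(M(t)v)_i^2/t_i>0$ for $v\ne0$. By lemma 2(ii), $R$ is a regret function. □
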